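\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\dec}{\mathrm{decCE}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

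\title{Decision Calibration Is as Easy as Estimating the Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-calibrated predictor lets downstream agents act on its predictions as though they were correct. For nonlinear losses, the standard approach first linearizes the losses in a feature space and then pays for the dimension or the norm of that representation. Many natural losses have no good linearization. Which classes of losses admit decision calibration, and with how much data?

We answer this question for every class of bounded losses. Under the smooth best response, with the number of actions and the temperature fixed, the optimal decision calibration error from $n$ samples equals the Rademacher complexity of the class, up to a $\log^2 n$ factor. This is also the error of merely estimating the expected value of each loss. The rate is attained by post-processing any initial predictor while preserving, to the same error, its accuracy on every individual loss. We need no feature map, continuity, online learnability or model of the data. The result follows from a general theorem on outcome indistinguishability whose bound does not depend on the size of the outcome space.

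We then treat exact best responses. For every class, the error in the agents' estimates of their own losses and their regret to benchmark policies are polynomially small in the Rademacher complexity. For losses of pseudo-dimension $D$ with finite-precision values and $K$ actions, full decision calibration needs only $\tilde O(KD/\epsilon^3)$ samples. Without finite precision, it can require $2^{\Omega(D)}$.
\end{abstract}

\section{Introduction}

One forecast often serves many decision makers. A forecast of asset returns, for instance, is read by investors with different portfolios and different attitudes to risk. Formally, contexts and outcomes $(x,y)$ are drawn from an unknown distribution $\Ds$. An agent sees a prediction of $y$, chooses one of $K$ actions, and incurs a loss that depends on the action and on $y$. The forecaster knows only a class that contains the agent's loss.

\emph{Decision calibration} \citep{zhao} asks that the predicted losses be right on average under every decision rule that these agents might follow. No agent then gains by second-guessing the forecast. For losses linear in $y$, it can be achieved with a number of samples polynomial in the dimension of $y$.

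Nonlinear losses have been handled by reducing to the linear case. One finds a feature map $\phi$ such that every loss is close to a linear function of $\phi(y)$, and predicts $\E[\phi(y)\mid x]$. \citet{gopalan24} and \citet{lu} pay for the dimension of $\phi$, which in their constructions can be exponential in the dimension of $y$. \citet{tang} removed this dependence for agents who respond smoothly, provided that the losses have bounded norm in a reproducing kernel Hilbert space (RKHS). That condition excludes losses as simple as a fixed penalty for falling short of a target.

There is one unavoidable requirement. A decision-calibrated predictor reveals the expected value of every loss in the class, so the sample must suffice to estimate all of these values. Decision calibration appears to demand much more. It imposes infinitely many constraints on a whole conditional distribution, and the constraints move with the predictor. We show that, statistically, it demands almost nothing more.

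\subsection{Our Results and Techniques}

Let $\Fs$ be a class of $[0,1]$-valued functions, and suppose that the loss of each action belongs to $\Fs$. Let $\rho_n$ be the worst-case Rademacher complexity of $\Fs$, and put $\bar\rho_n=\max\{\rho_n,n^{-1/2}\}$. Our predictors announce a probability distribution over outcomes. We first consider the smooth (quantal) response with inverse temperature $\beta$.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:lower} and~\ref{thm:smooth}]
For every $\Fs$, any predictor can be post-processed with $O(n)$ samples to have decision calibration error
\[
\tilde O\big((1+\beta)\sqrt K\,\bar\rho_n\big),
\]
while its squared error on each loss grows by at most the same amount. For losses that depend only on the outcome and whose range has width $\Omega(1)$, every algorithm has error $\Omega(\bar\rho_n)$. If $\Fs$ has pseudo-dimension $D$ and $\beta=\tilde O(1/\epsilon)$, then $\tilde O(KD/\epsilon^2)$ samples suffice for error $\epsilon$.
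\end{theorem}

For example, $\tilde O((1+\beta)^2Kd/\epsilon^2)$ samples suffice for \emph{all} bounded monotone utilities of \emph{all} portfolios of $d$ assets. This class has no bounded-norm linearization even when $d=1$.

The upper bound is an instance of Theorem~\ref{thm:oi}, which concerns tests that see the context, the outcome, and statistics of the prediction. In its simplest form, it says that for any class of distinguishers $f(x,y)$ one can learn a conditional generative model that fools all of them, at essentially their rate of uniform convergence.

Our second result concerns agents who optimize exactly.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:exactlower}, \ref{thm:own} and~\ref{thm:full}]
Under exact best responses, post-processing that preserves accuracy has the following power and limits.
\begin{enumerate}
\item For every $\Fs$, it can make each agent's predicted loss correct to within $\tilde O(\mathrm{poly}(K)\bar\rho_n^{1/4})$. The same bound holds for regret to any policy whose loss lies in $\Fs$.
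\item For losses of pseudo-dimension $D$ with finite-precision values, it achieves full decision calibration with $\tilde O(KD/\epsilon^3)$ samples.
\item Without finite precision, full decision calibration can require $2^{\Omega(D)}$ samples, even for two actions and constant error.
\end{enumerate}
\end{theorem}

A natural first attempt is to cover $\Fs$ on a sample and calibrate against the finite cover. But the cover is valid only where real outcomes fall. A predictor may put its mass where a loss and its representative disagree, and then mislead every agent with that loss. Refining the cover changes the predictor, which can invalidate the cover again. We break this circle in three steps.

First, we predict a whole batch of contexts jointly, subject to a convex constraint that keeps the cover valid under the batch's \emph{average} prediction. The unseen labels of the batch satisfy the same constraint. A minimax argument therefore shows that the constraint costs the forecaster nothing.

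Second, we average this procedure over all orderings of the sample. By symmetry, its in-sample guarantees then become guarantees on held-out points, to which ordinary uniform convergence applies. This is why no sequential complexity measure appears.

Third, we chain through covers at all scales and stop a chain wherever a link is too long. The result is a finite class with uniformly small increments that approximates $\Fs$ on both real and predicted outcomes.

Our results are statistical, and the algorithms are not computationally efficient. The sharp rate is attained by a randomized predictor. Appendix~\ref{app:det} gives a deterministic one with quadratically more data. We do not claim that the dependence on $K$ and $\beta$, or the exponents for exact responses, are optimal.

\section{Related Work}

\paragraph{Calibration and Decision Making}
The closest work is \citet{tang}. For RKHS balls and smooth responses, they give an oracle-efficient algorithm that uses $\tilde O(\epsilon^{-4})$ samples, outputs a deterministic predictor, and does not increase the square loss in feature space. They also prove that auditing under exact responses needs dimension-dependent sample size. We take the problem from them and remove the assumption on the losses. In the online setting, \citet{noarov23}, \citet{rothshi} and \citet{rivkin} treat linear losses, and \citet{lu} treat nonlinear losses through finite bases.

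\paragraph{Outcome Indistinguishability and Omniprediction}
Outcome indistinguishability was introduced by \citet{dwork}, and \citet{gopalan23} showed that it yields omniprediction. For binary outcomes and tests that do not see the prediction, \citet{hu} characterize its sample complexity by the fat-shattering dimension, up to factors polynomial in $1/\epsilon$. They also use the idea of covering the distinguishers. \citet{okoroafor} and \citet{noarov26} obtain near-optimal rates for tests that are linear in a scalar outcome. In those settings the infinite class can be covered using the contexts alone, whose distribution the predictor cannot change, so the circularity above does not arise.

For richer outcomes, \citet{farinaA} fool tests in an RKHS, and \citet{farinaB} reduce multicalibration to online learning of the tests. Online methods, combined with online-to-batch conversion \citep{gupta}, apply to classes with small uniform covers or small sequential complexity. They give no bound for classes that are not online learnable, such as thresholds of the outcome.

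\paragraph{Techniques We Build On}
Our treatment of finitely many tests is a minimax form of defensive forecasting \citep{vovk}, close to that of \citet{noarov23}. Revealing the contexts in advance is the transductive online model \citep{bendavid}. Averaging over subsamples, with a leave-one-out analysis, was recently used for robust learning by \citet{montasser} and \citet{hanneke}. Stopping a chain at a long link is an idea from empirical process theory \citep{ossiander}. The new ingredients are the constraint on the batch's average prediction and its transfer to the population.

\section{Preliminaries}

\paragraph{Notations}
Let $\Xs$ be the context space, $\Ys$ the outcome space, and $\Zs=\Xs\times\Ys$. To avoid measurability questions we take both spaces to be countable, for example $\mathbb Q^d$. No bound depends on their sizes. For $v:\Zs\to\R^r$ and $p\in\Delta(\Ys)$, write $v(x,p)=\E_{y\sim p}v(x,y)$. The norm $\|\cdot\|$ is the maximum norm. We identify a sample $S$ with its empirical distribution, so $S(B)$ is the fraction of its points in $B$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides polylogarithmic factors in the parameters. We assume $n\ge3$ and $0<\delta<1$.

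\subsection{Loss Functions and Their Complexity}

Fix $\Fs\subseteq[0,1]^{\Zs}$ and an action set $\As=[K]$. A loss is a tuple $\ell=(\ell_a)_{a\in\As}$ in $\Ls=\Fs^K$. Losses may thus depend on the context as well as the outcome. With $\sigma_i$ independent uniform signs, define
\[
\rho_n=\sup_{z_1,\dots,z_n}\E_\sigma\sup_{f\in\Fs}\frac1n\sum_{i=1}^n\sigma_if(z_i),\qquad \bar\rho_n=\max\{\rho_n,n^{-1/2}\}.
\]
Since $n\rho_n$ is nondecreasing, dividing $n$ by a constant increases $\bar\rho_n$ by at most a constant factor. The pseudo-dimension of $\Fs$ is the VC dimension of the sets $\{(z,t):f(z)>t\}$.

\begin{example}[Arbitrary Attitudes to Risk]
Let $\Fs$ consist of all $y\mapsto u(\langle w,y\rangle)$ with $w\in\R^d$ and $u:\R\to[0,1]$ monotone. Since $u(t)=\int_0^1\one[u(t)>s]\,ds$, these are mixtures of halfspace indicators, and $\rho_n=O(\sqrt{d/n})$. The class contains the thresholds on $\mathbb Q$. No bounded feature map approximates these uniformly within $1/3$ using coefficients of bounded norm. Otherwise the Perceptron would learn thresholds with a bounded number of mistakes.
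\end{example}

\begin{example}[Leontief Utilities]
The functions $y\mapsto\min_iw_iy_i$ with $w,y\in[0,1]^d$ have pseudo-dimension at most $d$. Indeed, if $d+1$ pairs $(y,t)$ were shattered, each would be the only one excluded by some $w$. Two of them would be excluded through the same coordinate, forcing each of two weights to be smaller than the other. The basis of \citet{lu} for this class has size exponential in $d$, whereas our bounds are nearly linear in $d$.
\end{example}

\subsection{Predictors, Decision Rules and Decision Calibration}

A \emph{predictor} $P$ assigns to each $x$ a discrete distribution over predictions $p\in\Delta(\Ys)$. It is deterministic if each $P(x)$ is a point mass. Its estimate of the loss $f$ is $f(x,p)$. Unless stated otherwise, expectations are over
\[
(x,y)\sim\Ds,\qquad p\sim P(x),\qquad \hat y\sim p,
\]
with $(p,\hat y)$ independent of $y$ given $x$.

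For $e\in\R^K$ let $\sm_\beta(e)_a=\exp(-\beta e_a)/\sum_b\exp(-\beta e_b)$. The \emph{smooth optimal decision rule} is $k_\ell(x,p)=\sm_\beta(\ell(x,p))$. For $\beta=\infty$ we use the \emph{optimal decision rule}, which plays $a_\ell(x,p)=\arg\min_a\ell_a(x,p)$ with ties broken by index.

\begin{definition}[Decision Calibration; \citealp{zhao,tang}]
The decision calibration error of $P$ is
\[
\dec_\beta(P)=\sup_{\ell,\ell'\in\Ls}\big|\E\langle k_{\ell'}(x,p),\ \ell(x,y)-\ell(x,p)\rangle\big|.
\]
\end{definition}

To exclude uninformative solutions, we require the output to keep the accuracy of a given initial predictor $p_0:\Xs\to\Delta(\Ys)$, separately for every loss.

\begin{definition}[Accuracy]
$P$ is \emph{$\epsilon$-accurate relative to $p_0$} if for every $f\in\Fs$,
\[
\E\big(f(x,p)-f(x,y)\big)^2\le\E\big(f(x,p_0(x))-f(x,y)\big)^2+\epsilon.
\]
\end{definition}

\subsection{No Regret Guarantees}

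The next proposition collects the standard consequences of decision calibration \citep{zhao,gopalan23,lu}.

\begin{proposition}\label{prop:regret}
Suppose $\dec_\beta(P)\le\epsilon$ with $0<\beta\le\infty$. Let $\ell,\ell'\in\Ls$, and let $c_a:\Xs\to\As$ be policies such that each $\ell^c_a(x,y):=\ell_{c_a(x)}(x,y)$ lies in $\Fs$. Then
\[
\E\langle k_\ell(x,p),\ell(x,y)\rangle\le\E\langle k_{\ell'}(x,p),\ell^c(x,y)\rangle+2\epsilon+\frac{\ln K}{\beta}.
\]
\end{proposition}
\begin{proof}
Replacing $y$ by $p$ changes each expectation by at most $\epsilon$. By Lemma~\ref{lem:softmax}, $\langle k_\ell,\ell(x,p)\rangle\le\min_a\ell_a(x,p)+\ln K/\beta$. Every coordinate of $\ell^c(x,p)$ is at least this minimum.
\end{proof}

Taking $c_a\equiv a$ bounds the gain from misreporting one's loss. Constant policies with $\ell'=\ell$ give swap regret, and a single policy $c_a=c$ gives omniprediction.

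\section{Lower Bounds}

We first show that the Rademacher complexity cannot be beaten, for any class, even if accuracy is not required. The proof applies to any estimator of the means $\E f(y)$.

\begin{theorem}\label{thm:lower}
Suppose that the functions in $\Fs$ depend only on $y$ and that $|\Xs|\ge n$. Let $w=\sup_{f,y,y'}|f(y)-f(y')|$. For every $\beta\in[0,\infty]$ and every algorithm that uses $n$ samples, there is a distribution on which the expected value of $\dec_\beta$ is at least $w\bar\rho_n/24$.
\end{theorem}
\begin{proof}
Taking $\ell=(f,\dots,f)$ shows that $\dec_\beta(P)\ge\sup_f|\E f(y)-\E f(\hat y)|$. Fix $y_0,\dots,y_n$ and put $d_f(i)=f(y_i)-f(y_0)$. Draw uniform signs $\sigma\in\{\pm1\}^n$. Let $x$ be uniform on $[n]$, with outcome $y_x$ if $\sigma_x=1$ and $y_0$ otherwise.

Condition on the sample and the output, and let $U$ be the set of unseen contexts. The signs on $U$ are still uniform, and
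\[
\E f(y)-\E f(\hat y)=b_f+\frac1{2n}\sum_{i\in U}\sigma_id_f(i),
\]
where $b_f$ does not depend on them. By symmetry of the signs and the triangle inequality, dropping $b_f$ cannot increase the expected supremum of the absolute value. The set $U$ is independent of $\sigma$ and contains each $i$ with probability $(1-1/n)^n\ge1/4$. By Jensen's inequality, the expected error is at least
\[
\frac1{8n}\E_\sigma\sup_f\Big|\sum_{i=1}^n\sigma_id_f(i)\Big|.
\]
The supremum of this quantity over the $y_i$ is at least $(\rho_n-n^{-1/2})/8$. Taking $y_1=\dots=y_n$ and using $\E|\sum_i\sigma_i|\ge\sqrt{n/2}$, it is also at least $w/(8\sqrt{2n})$. Use the first bound if $\rho_n\ge2n^{-1/2}$ and the second otherwise.
\end{proof}

Exact responses behave differently, because arbitrarily small differences between losses can determine the action. The next proof adapts the shattering argument of \citet{tang} from auditing to post-processing.

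\begin{theorem}\label{thm:exactlower}
Let $K=2$ and let $N\ge2$ be a power of two. There are a class $\Fs$ of pseudo-dimension $O(\log N)$ and a predictor $p_0$ with the following property. Any algorithm that, on every distribution and with probability at least $4/5$, outputs a predictor that is $\frac1{64}$-accurate relative to $p_0$ and has $\dec_\infty\le\frac1{64}$ needs more than $N/12$ samples.
\end{theorem}
\begin{proof}
Let $W_1,\dots,W_N\in\{\pm1\}^N$ be orthogonal. Outcomes are pairs $(u,b)\in\{\pm1\}^N\times\{\pm1\}$. For $s\in\{-1,0,1\}^N$ let $g_s(u)=\frac1N\sum_is_i\langle W_i,u\rangle$. Choose distinct $\theta_s\in(0,1)$, and choose $\tau>0$ so small that the functions $\theta_s+\tau g_s$ take values in disjoint subintervals of $[0,1]$. Let $\Fs$ consist of these functions, the constants $\theta_s$, the functions $(1+u_j)/2$, and $(1\pm b)/2$. The first two families are totally ordered pointwise. Shattering $q$ points therefore requires $2^q\le2(q+1)+N+2$, so $q=O(\log N)$.

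Draw uniform signs $\sigma$. Let $x$ be uniform on $[N]$, let $y=(W_x,\sigma_x)$, and let $p_0(x)$ be the point mass at $(W_x,1)$. Suppose $n\le N/12$. Condition on the sample and the output $P$, and let $U$ be the set of unseen contexts. Write $(\bar u,\bar b)$ for the mean of $p$, and put $c_i=\langle W_i,\bar u\rangle/N$. Let $e_x$ be the $x$-th basis vector. Accuracy on the functions $(1+u_j)/2$ requires
\[
\E\|c-e_x\|_2^2=\tfrac1N\E\|\bar u-W_x\|_2^2\le\tfrac1{16}.
\]
This condition does not involve $\sigma$, and we may assume that it holds.

Let $s$ equal $\sigma$ on $U$ and $0$ elsewhere. Take $\ell'=(\theta_s,\theta_s+\tau g_s)$ and $\ell=(\frac{1+b}2,\frac{1-b}2)$. Their calibration gap is $\frac12\E[\xi(\sigma_x-\bar b)]$, where $\xi\in\{\pm1\}$ is the sign of $\langle s,c\rangle=s_x+\langle s,c-e_x\rangle$. Now average over the signs on $U$ as well. Markov's inequality gives $\Pr[x\in U,\ \xi\ne\sigma_x]\le\E\langle s,c-e_x\rangle^2\le1/16$. Hence
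\[
\E[\xi(\sigma_x-\bar b)]\ge\E\big[\one[x\in U](1-\sigma_x\bar b)\big]-\frac4{16}-\frac{2n}N\ge\frac34-\frac{3n}N\ge\frac12.
\]
So $\dec_\infty(P)$ has conditional mean at least $1/4$. It never exceeds $1$, so it is at most $1/64$ with probability at most $16/21<4/5$.
\end{proof}

\section{Predicting without Invalidating a Cover}\label{sec:core}

This section constructs a predictor that passes finitely many tests while keeping the covers of an infinite class valid on its own predictions.

Fix a class $\Vs$ of functions $\Zs\to[0,1]^r$. An $\alpha$-cover on a set of points is a subset of $\Vs$ that contains, for each $v\in\Vs$, some $v'$ with $\|v-v'\|\le\alpha$ at all of these points. Let $e^{H(\alpha)}$ be the size of the smallest $\alpha$-cover, maximized over sets of at most $2n$ points. Fix $J\ge1$ and $\lambda\ge\ln(10J/\delta)$. For $0\le j\le J$ set
\[
\alpha_j=2^{-j},\qquad \gamma_j=\frac{4(H(\alpha_j)+\lambda)}n,
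\]
and assume that these are finite. For a pair $w=(v,v')\in\Vs^2$ let
\[
B_w(\theta)=\{z\in\Zs:\|v(z)-v'(z)\|>\theta\}.
\]
We split $4n$ samples into a reference sample $S_0$ of size $n$ and a main sample $S$ of size $3n$. A pair is \emph{$j$-close} if $\|v-v'\|\le2\alpha_j$ on $S_0$.

\begin{definition}[Test]
A test is a function $h:\Xs\times\Delta(\Ys)\times\Ys\to[-1,1]$ such that $\E_{y\sim p}h(x,p,y)=0$ for all $x,p$, and $h(x,p,y)=\langle a(x,p),b(x,y)\rangle$ for bounded maps $a,b$ into some Hilbert space.
\end{definition}

The factorization only justifies a minimax theorem, and the norms of $a$ and $b$ enter no bound. It is automatic if $h$ depends on $y$ only through a function of $(x,y)$ with finitely many values: let $b$ be the indicator vector of that value.

\begin{theorem}\label{thm:core}
Let $\Ts$ be a finite family of tests with weights $\omega(h)>0$ of total at most $1$. Both may depend on $S_0$. With probability at least $1-\delta$, the predictor of Algorithm~\ref{alg:outer} satisfies the following.
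\begin{enumerate}
\item[(a)] For all $h\in\Ts$, \ $|\E h(x,p,y)|\le4\sqrt{\frac1n\ln\frac4{\omega(h)\delta}}$.
\item[(b)] For all $j\in[J]$ and all $j$-close pairs $w$, each of $(x,y)$ and $(x,\hat y)$ lies in $B_w(10\alpha_j)$ with probability at most $10\gamma_j$.
\end{enumerate}
\end{theorem}

\subsection{The Constrained Game}

We need a double-sample inequality. We state it as a bound on an exponential moment so that it survives averaging.

\begin{lemma}\label{lem:two}
Let $T,T'$ be independent i.i.d.\ samples of size $n$ from a distribution $\mu$ on $\Zs$. For all $\theta\ge0$ and $\alpha>0$,
\[
\E\exp\Big(\frac n2\sup_{w\in\Vs^2}\big[T'(B_w(\theta+4\alpha))-3\,T(B_w(\theta))\big]\Big)\le e^{2H(\alpha)}.
\]
The same holds with $\mu$ in place of $T'$.
\end{lemma}
\begin{proof}
Condition on the unordered pairs $\{z_i,z_i'\}$ and take an $\alpha$-cover on these points. Each $w$ has a pair $\bar w$ of cover elements with $B_w(\theta+4\alpha)\subseteq B_{\bar w}(\theta+2\alpha)\subseteq B_w(\theta)$ on these points. So the supremum is at most the maximum of $T'(B)-3T(B)$ over $e^{2H(\alpha)}$ fixed sets $B$. For one $B$, the exponential moment factors over $i$. Each factor is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Sum over $B$. The last claim follows from Jensen's inequality.
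\end{proof}

By Markov's inequality, a supremum that satisfies this bound with $\alpha=\alpha_j$ exceeds $\gamma_j$ with probability at most $e^{-2\lambda}\le\delta/(10J)$.

Define the convex set
\[
\Ms=\big\{\nu\in\Delta(\Zs):\ \nu(B_w(6\alpha_j))\le3\gamma_j\text{ for all }j\in[J]\text{ and all $j$-close }w\big\}.
\]
Let $U$ be a finite multiset of contexts. A \emph{profile} $\mathbf q$ assigns a distribution $q_x\in\Delta(\Ys)$ to each distinct $x\in U$. It is \emph{feasible} if the law of $(x,y)$, for $x\sim U$ and $y\sim q_x$, belongs to $\Ms$.

\begin{lemma}\label{lem:game}
Let $g$ be a linear combination of tests, and suppose that $U$ has a feasible profile. There is a finitely supported distribution $Q$ over feasible profiles such that, for every feasible $\mathbf q$,
\[
\E_{\mathbf p\sim Q}\,\E_{x\sim U}\,\E_{y\sim q_x}\,g(x,p_x,y)\le1/n.
\]
\end{lemma}
\begin{proof}
Taking direct sums over tests and contexts, write $\E_{x\sim U}\E_{y\sim q_x}g(x,p_x,y)=\langle A(\mathbf p),B(\mathbf q)\rangle$, with $A,B$ bounded and $B$ affine. Since tests are centered, $\langle A(\mathbf q),B(\mathbf q)\rangle=0$. Let $C$ be the closed convex hull of the vectors $A(\mathbf p)$ for feasible $\mathbf p$. It is weakly compact, and the vectors $B(\mathbf q)$ for feasible $\mathbf q$ form a convex set. The minimax theorem of \citet{sion} gives
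\[
\min_{c\in C}\sup_{\mathbf q}\langle c,B(\mathbf q)\rangle=\sup_{\mathbf q}\min_{c\in C}\langle c,B(\mathbf q)\rangle\le0.
\]
Approximate a minimizer in norm by a finite convex combination of the $A(\mathbf p)$.
\end{proof}

Fix one such distribution $Q(U,g)$ for each $U$ and $g$. If $U$ has no feasible profile, let $Q(U,g)$ predict a fixed outcome everywhere.

\subsection{The Algorithm}

Set $\eta_h=\sqrt{\ln(4/\omega(h))/n}$. We discard tests with $\eta_h>1/2$, since Theorem~\ref{thm:core}(a) is trivial for them.

\begin{algorithm}[ht]
\caption{\texttt{BatchForecast}}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE Contexts $x_1,\dots,x_{2n}$, with outcomes revealed one at a time.
\FOR{$t=1,\dots,n$}
\STATE Set $g_t=\sum_{h\in\Ts}\sum_{s=\pm1}\frac{\omega(h)}2\Big(\prod_{\tau<t}(1+s\eta_hr_\tau(h))\Big)s\eta_h\,h$.
\STATE Set $Q_t=Q(U_t,g_t)$, where $U_t$ is the multiset $\{x_t,\dots,x_{2n}\}$.
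\STATE Observe $y_t$ and set $r_t(h)=\E_{\mathbf p\sim Q_t}h(x_t,p_{x_t},y_t)$ for all $h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{CoverCal}}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE The sample $S$, the set $\Ms$, weighted tests $\Ts$, and a query context $x$.
\STATE Draw a uniform ordering $\pi$ of $S$, written $z_i=(x_i,y_i)$ for $i\in[3n]$. Draw $t$ uniformly from $[n]$.
\STATE Replace $x_t$ by $x$ and run Algorithm~\ref{alg:inner} on the first $2n$ contexts until it computes $Q_t$.
\STATE Draw $\mathbf p\sim Q_t$ and predict $p_x$.
\end{algorithmic}
\end{algorithm}

Let $P_{\pi,t}$ be the predictor obtained by fixing $\pi$ and $t$. We use two properties. First, $P_{\pi,t}$ does not use $z_t$ or $z_{2n+1},\dots,z_{3n}$. Second, in Algorithm~\ref{alg:inner}, $g_t$ and $Q_t$ are determined by $z_1,\dots,z_{t-1}$ and the \emph{multiset} $U_t$. This follows by induction, because these data determine every earlier $U_\tau$.

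\begin{proof}[Proof of Theorem~\ref{thm:core}]
For a bounded function $G(x,p,y)$ put $G_{\pi,t}(x,y)=\E_{p\sim P_{\pi,t}(x)}G(x,p,y)$, and define
\[
\In(G)=\E_{\pi,t}\,G_{\pi,t}(z_t),\qquad \Out(G)=\E_{\pi,t}\,\frac1n\sum_{i=2n+1}^{3n}G_{\pi,t}(z_i).
\]
Exchanging positions $t$ and $i>2n$ preserves the law of $\pi$ and leaves $P_{\pi,t}$ unchanged. Hence, for every sample,
\begin{equation}\label{eq:inout}
\In(G)=\Out(G).
\end{equation}

\emph{Step 1: the true labels are feasible.}
Split $S$, in its original order, into three blocks of size $n$. Apply Lemma~\ref{lem:two} with $T=S_0$, $\alpha=\alpha_j$ and $\theta=2\alpha_j$, taking $T'$ to be each block and also $\Ds$. For a $j$-close pair, $S_0(B_w(2\alpha_j))=0$. So with probability at least $1-4\delta/10$, for all $j\in[J]$ and all $j$-close $w$, the set $B_w(6\alpha_j)$ has $\Ds$-probability at most $\gamma_j$ and contains at most $3n\gamma_j$ points of $S$. Call this event $\mathcal E$. It gives (b) for $(x,y)$. It also implies that the empirical distribution of any $n$ or more points of $S$ lies in $\Ms$.

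\emph{Step 2: in-sample guarantees.}
Fix samples in $\mathcal E$, so that only $\pi$ is random, and run Algorithm~\ref{alg:inner} on $z_1,\dots,z_{2n}$. Condition on $z_1,\dots,z_{t-1}$ and on the multiset $\{z_t,\dots,z_{2n}\}$. This fixes $g_t$ and $Q_t$, and $z_t$ is uniform in the multiset. By Step 1, its law is given by $x\sim U_t$ and a feasible profile. Lemma~\ref{lem:game} therefore bounds the conditional mean of $r_t(g_t)$ by $1/n$, where $r_t$ is extended linearly. The potential
\[
R_t=\sum_{h\in\Ts}\sum_{s=\pm1}\frac{\omega(h)}2\prod_{\tau\le t}(1+s\eta_hr_\tau(h))
\]
satisfies $R_0\le1$ and $R_t-R_{t-1}=r_t(g_t)$. Thus $\E_\pi R_n\le2$. Keep a single term, and use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ together with Jensen's inequality. This gives $\frac{\omega(h)}2\exp(s\eta_hn\,\In(h)-\eta_h^2n)\le2$ for both signs $s$, so
\begin{equation}\label{eq:intest}
|\In(h)|\le2\eta_h.
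\end{equation}
Next let $G^{w,j}(x,p,y)=\Pr_{y'\sim p}[(x,y')\in B_w(6\alpha_j)]$. Under the same conditioning, $x_t\sim U_t$ and $Q_t$ is supported on feasible profiles. So for every $j$-close $w$,
\begin{equation}\label{eq:incover}
\In(G^{w,j})\le3\gamma_j.
\end{equation}

\emph{Step 3: passing to the population.}
In this step we do not condition on $\mathcal E$. Fix $S_0$. For each fixed $(\pi,t)$, the points $z_{2n+1},\dots,z_{3n}$ are i.i.d.\ from $\Ds$ and independent of $P_{\pi,t}$.

By Hoeffding's lemma, the difference $\Delta$ between the population mean of $h_{\pi,t}$ and its mean on these points satisfies $\E e^{u\Delta}\le e^{u^2/(2n)}$ for all real $u$. By convexity, so does its average over $(\pi,t)$, which is $\E h-\Out(h)$. A union bound shows that, with probability at least $1-\delta/2$, all tests satisfy
\[
|\E h-\Out(h)|\le\sqrt{\tfrac2n\ln\tfrac4{\omega(h)\delta}}.
\]
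On $\mathcal E$, this with \eqref{eq:inout} and \eqref{eq:intest} proves (a).

For (b), again fix $(\pi,t)$, and use $P_{\pi,t}$ to draw an independent predicted outcome $\hat y_i$ for each $i>2n$. Given $P_{\pi,t}$, the pairs $(x_i,\hat y_i)$ are i.i.d.\ from the law $\mu_{\pi,t}$ of $(x,\hat y)$ under that predictor. Apply Lemma~\ref{lem:two} to $\mu_{\pi,t}$ with $\alpha=\alpha_j$ and $\theta=6\alpha_j$. The exponential of a supremum is convex, so we may move the averages over the $\hat y_i$ and over $(\pi,t)$ inside it:
\[
\E_S\exp\Big(\frac n2\sup_w\Big[\Pr\big[(x,\hat y)\in B_w(10\alpha_j)\big]-3\,\Out(G^{w,j})\Big]\Big)\le e^{2H(\alpha_j)}.
\]
With probability at least $1-\delta/10$, the supremum is at most $\gamma_j$ for every $j\in[J]$. On $\mathcal E$, this with \eqref{eq:inout} and \eqref{eq:incover} proves (b) for $(x,\hat y)$. The failure probabilities sum to at most $\delta$.
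\end{proof}

\section{Decision Calibration for General Loss Classes}

We now choose the tests. Section~\ref{sec:oi} proves the general indistinguishability theorem. Sections~\ref{sec:smooth} and~\ref{sec:exact} apply it to the two decision rules.

\subsection{From Finitely Many Tests to an Infinite Class}\label{sec:oi}

For each $j$ choose an $\alpha_j$-cover $\Vs_j$ on $S_0$ of size at most $e^{H(\alpha_j)}$. Give each element of $\Vs_j$ a parent in $\Vs_{j-1}$ within distance $\alpha_{j-1}$ on $S_0$. For $v\in\Vs$ choose $v_J\in\Vs_J$ within distance $\alpha_J$ on $S_0$, and let $v_{J-1},\dots,v_0$ be its ancestors. Each pair $(v,v_j)$ is $j$-close.

Let $s(z)$ be the largest $s\le J$ such that $\|v_i(z)-v_{i-1}(z)\|\le30\alpha_i$ for all $1\le i\le s$. Define the \emph{surrogate} $\tilde v_j(z)$ to be $v_{\min\{j,s(z)\}}(z)$, with each coordinate rounded down to a multiple of $\alpha_J$.

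\begin{lemma}\label{lem:surrogate}
The function $\tilde v_j$ has finitely many values and is determined by $v_j$. It satisfies $\|\tilde v_j-\tilde v_{j-1}\|\le31\alpha_j$ on all of $\Zs$. If conclusion (b) of Theorem~\ref{thm:core} holds, then for every $v\in\Vs$ and for both $z=(x,y)$ and $z=(x,\hat y)$,
\[
\E\|v(z)-\tilde v_J(z)\|\le\Gamma:=11\alpha_J+800\sum_{j=1}^J\alpha_j\gamma_j.
\]
\end{lemma}
\begin{proof}
The first claims follow from the definition, since $v_j$ determines its ancestors. Fix $z$, and let $j$ be the largest index such that $\|v(z)-v_i(z)\|\le10\alpha_i$ for all $i\le j$. It exists because $\alpha_0=1$. The triangle inequality gives $s(z)\ge j$. If $j=J$, the error before rounding is at most $10\alpha_J$. Otherwise it is at most $10\alpha_j+\sum_{i>j}30\alpha_i\le80\alpha_{j+1}$, and $z\in B_{(v,v_{j+1})}(10\alpha_{j+1})$. Hence
\[
\|v(z)-\tilde v_J(z)\|\le11\alpha_J+80\sum_{j=1}^J\alpha_j\one\big[z\in B_{(v,v_j)}(10\alpha_j)\big].
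\]
Take expectations.
\end{proof}

Let $\Psi$ be a finite set of functions $\psi:[0,1]^r\times[0,1]^r\to[0,1]$ such that
\[
|\psi(e,o)-\psi(e',o')|\le L(\|e-e'\|+\|o-o'\|)
\]
for some $L\ge1$. The arguments stand for estimated and observed statistics. Set $\lambda=\ln(10J|\Psi|/\delta)$.

\begin{theorem}[Outcome Indistinguishability]\label{thm:oi}
There are tests of total weight at most $1/2$ for which Algorithm~\ref{alg:outer}, given $4n$ samples, satisfies the following with probability at least $1-\delta$. For all $v\in\Vs$ and $\psi\in\Psi$,
\[
\big|\E\psi(v(x,p),v(x,y))-\E\psi(v(x,p),v(x,\hat y))\big|=O\Big(L\alpha_J+\sum_{j=0}^J\big[\min\{1,L\alpha_j\}\sqrt{\gamma_j}+L\alpha_j\gamma_j\big]\Big).
\]
The remaining weight may be given to any finite family of tests determined by $S_0$, and the conclusions of Theorem~\ref{thm:core} hold on the same event.
\end{theorem}
\begin{proof}
For $u:\Zs\to[0,1]^r$ let
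\[
h_{\psi,u}(x,p,y)=\psi(u(x,p),u(x,y))-\E_{y'\sim p}\,\psi(u(x,p),u(x,y')).
\]
We must bound $|\E h_{\psi,v}|$. Jensen's inequality gives $\E\|v(x,p)-\tilde v_J(x,p)\|\le\E\|v(x,\hat y)-\tilde v_J(x,\hat y)\|$. So Lemma~\ref{lem:surrogate} yields $|\E h_{\psi,v}-\E h_{\psi,\tilde v_J}|\le4L\Gamma$.

Put $b_j=\min\{2,124L\alpha_j\}$. At level $0$ use the tests $h_{\psi,\tilde v_0}/b_0$, and at level $j\ge1$ use $(h_{\psi,\tilde v_j}-h_{\psi,\tilde v_{j-1}})/b_j$. By Lemma~\ref{lem:surrogate} these are tests, and level $j$ has at most $|\Psi|e^{H(\alpha_j)}$ of them. Divide weight $1/(2J+2)$ equally within each level. By Theorem~\ref{thm:core}(a), each test at level $j$ has expectation $O(\sqrt{\gamma_j})$ in absolute value. Telescoping gives $|\E h_{\psi,\tilde v_J}|=O(\sum_jb_j\sqrt{\gamma_j})$.
\end{proof}

Taking $\Vs=\Fs$ and $\psi(e,o)=o$ gives a conditional generative model that fools every distinguisher in $\Fs$. The calculation in the next proof shows that its error is $\tilde O(\bar\rho_n)$.

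\subsection{The Smooth Optimal Decision Rule}\label{sec:smooth}

From now on let
\[
\kappa=\sqrt K\,\bar\rho_n\ln n+\sqrt{\ln(1/\delta)/n},
\]
and let $\Vs$ consist of the functions
\[
v(x,y)=\big(\ell(x,y),\ \ell'(x,y),\ \ell'(x,p_0(x))\big)\in[0,1]^{3K},\qquad \ell,\ell'\in\Ls.
\]
Cover each coordinate at scale $\alpha/2$ by Lemma~\ref{lem:entropy}, and pick one member of $\Vs$ from each nonempty product cell. This gives an $\alpha$-cover of $\Vs$. Hence, when $|\Psi|=3$ and $\alpha_J\ge32\kappa$,
\begin{equation}\label{eq:gamma}
\gamma_j=O(\kappa^2/\alpha_j^2)\qquad(0\le j\le J).
\end{equation}
If $\Fs$ has pseudo-dimension at most $D$, where $D\ge1$, then for any $J$,
\begin{equation}\label{eq:gammaD}
\gamma_j=O\Big(\frac{KD(J+\ln n)+\ln(1/\delta)}n\Big)\qquad(0\le j\le J).
\end{equation}

\begin{theorem}\label{thm:smooth}
Let $\Fs$ and $p_0$ be arbitrary, and let $0<\beta<\infty$. Given $4n$ samples and suitable tests, with probability at least $1-\delta$, Algorithm~\ref{alg:outer} yields a predictor $P$ such that
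\begin{enumerate}
\item[(i)] $\dec_\beta(P)\le\epsilon$;
\item[(ii)] $P$ is $\epsilon$-accurate relative to $p_0$;
\item[(iii)] for all $\ell\in\Ls$, \ $\E\langle k_\ell(x,p),\ell(x,y)\rangle\le\E\langle k_\ell(x,p_0(x)),\ell(x,y)\rangle+\epsilon+\ln K/\beta$.
\end{enumerate}
Here $\epsilon=O((1+\beta)\kappa\ln n)$. If $\Fs$ has pseudo-dimension at most $D\ge1$, one may instead take
\[
\epsilon=O\big(\sqrt\gamma\,\ln n+(1+\beta)\gamma\big),\qquad\gamma=\frac{KD\ln n+\ln(1/\delta)}n.
\]
\end{theorem}
\begin{proof}
Write $e=(e^1,e^2,e^3)$ and $o=(o^1,o^2,o^3)$ in blocks of length $K$. Let $\Psi$ consist of
\[
\psi_1=\langle\sm_\beta(e^2),o^1\rangle,\qquad
\psi_2=\frac{1+(e^2_1-o^2_1)^2-(e^3_1-o^2_1)^2}2,\qquad
\psi_3=\langle\sm_\beta(e^3),o^1\rangle.
\]
By Lemma~\ref{lem:softmax} we may take $L=2+\beta$. Let $\epsilon'$ be the bound in Theorem~\ref{thm:oi}.

The guarantee for $\psi_1$ says that $\dec_\beta(P)\le\epsilon'$. For $\psi_2$, take $\ell'_1=f$. Since $f(x,p)$ is the conditional mean of $f(x,\hat y)$, the expectation of $\psi_2$ on predicted outcomes is at most $1/2$. On real outcomes it is then at most $1/2+\epsilon'$, which is (ii) with $2\epsilon'$. For (iii), take $\ell'=\ell$. By $\psi_1$ and $\psi_3$, replacing $\ell(x,y)$ by $\ell(x,p)$ changes each side by at most $\epsilon'$, and Lemma~\ref{lem:softmax} completes the comparison.

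It remains to choose $J$. The first rate is trivial if $\kappa>1/64$. Otherwise take the largest $J$ with $\alpha_J\ge32\kappa$, so $J=O(\ln n)$. By \eqref{eq:gamma},
\[
\epsilon'=O\Big(L\kappa+\sum_{j=0}^J\big[L\kappa+L\kappa^2/\alpha_j\big]\Big)=O(L\kappa\ln n).
\]
For the second rate, take $J=\lceil\log_2n\rceil$ and use \eqref{eq:gammaD}.
\end{proof}

Take $\delta=1/n$ and fix $K$, $\beta$ and a class as in Theorem~\ref{thm:lower} with $w>0$. The minimax expected decision calibration error then lies between $\Omega(\bar\rho_n)$ and $O(\bar\rho_n\log^2n)$.

\paragraph{Square Loss in a Feature Space}
The accuracy measure of \citet{tang} can also be preserved, up to an additive term. Let $\phi$ map $\Ys$ into the unit ball of a Hilbert space $\mathcal H$, and write $\phi(p)=\E_{y\sim p}\phi(y)$. Add the test $h=\frac14\langle\phi(p_0(x))-\phi(p),\phi(y)-\phi(p)\rangle$ with weight $1/2$. Since
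\[
\|\phi(p)-\phi(y)\|_{\mathcal H}^2-\|\phi(p_0(x))-\phi(y)\|_{\mathcal H}^2\le8h,
\]
this square loss grows by at most $O(\sqrt{\ln(2/\delta)/n})$.

\subsection{The Optimal Decision Rule}\label{sec:exact}

Exact responses are not Lipschitz, so we add a resampling step. Given $p\sim P(x)$, draw $m$ independent outcomes from $p$ and announce their empirical distribution $\hat p$. Call this predictor $P^{(m)}$. In the proofs below, $\hat y$ is a further independent draw from $p$.

Resampling preserves each $\E f(x,p)$ and adds at most $1/(4m)$ to each squared error. By Hoeffding's lemma, for every $\ell\in\Ls$,
\begin{equation}\label{eq:resample}
\E\|\ell(x,\hat p)-\ell(x,p)\|\le\sqrt{\ln(2K)/(2m)}.
\end{equation}

After resampling, two actions are unlikely to be nearly tied unless their losses nearly agree on typical outcomes, and in that case the choice between them hardly matters. This is related to the stability of approximate empirical minimizers \citep{caponnetto}. It gives the case $\ell'=\ell$ of decision calibration, called decision outcome indistinguishability by \citet{gopalan23}, for every class.

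\begin{theorem}\label{thm:own}
For every $\Fs$ and $p_0$, there is an algorithm using $4n$ samples whose output, with probability at least $1-\delta$, is $\epsilon$-accurate relative to $p_0$ and satisfies
\[
\big|\E[\ell_{\hat a}(x,y)-\ell_{\hat a}(x,\hat p)]\big|\le\epsilon,\qquad\big|\E[f(x,y)-f(x,\hat p)]\big|\le\epsilon
\]
for all $\ell\in\Ls$ and $f\in\Fs$. Here $\hat p$ is the prediction, $\hat a=a_\ell(x,\hat p)$, and $\epsilon=O(K^2\kappa^{1/4})$. Consequently $\E\ell_{\hat a}(x,y)\le\E\ell_{c(x)}(x,y)+2\epsilon$ for every policy $c$ whose loss $\ell_{c(x)}(x,y)$ lies in $\Fs$.
\end{theorem}
\begin{proof}
We may assume that $\kappa$ is below a small constant. Choose $J$ with $\kappa^{3/4}/2<\alpha_J\le\kappa^{3/4}$, let $m=\lceil\kappa^{-1/2}\rceil$, and output $P^{(m)}$. By \eqref{eq:gamma}, $\Gamma=O(\kappa^{3/4})$ and $\sqrt{\gamma_J}=O(\kappa^{1/4})$. Apply Theorem~\ref{thm:oi} with $\psi_1,\psi_2,\psi_3$ as above and $\beta=0$. Its bound is $O(\kappa^{3/4})$. This gives accuracy and, with $\ell=(f,\dots,f)$, the second inequality.

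\emph{Additional tests.} Given $\ell$, take the $v\in\Vs$ with $\ell'=\ell$, and let $\tilde\ell$ be the first block of $\tilde v_J$. Define
\[
A=\big\{a:\tilde\ell_a(x,\hat p)\le\min_b\tilde\ell_b(x,\hat p)+2/m\big\},
\]
\[
G^+(x,p,y)=\E_{\hat p}\max_{a\in A}\tilde\ell_a(x,y),\qquad G^-(x,p,y)=\E_{\hat p}\min_{a\in A}\tilde\ell_a(x,y).
\]
Subtracting from $G^\pm$ its mean over $y\sim p$ gives at most $2e^{H(\alpha_J)}$ tests. Divide the remaining weight equally among them. Theorem~\ref{thm:core}(a) gives
\begin{equation}\label{eq:Gmatch}
|\E G^\pm(x,p,y)-\E G^\pm(x,p,\hat y)|=O(\sqrt{\gamma_J}).
\end{equation}

\emph{Bracketing the agent's loss.} If $\|\ell(x,\hat p)-\tilde\ell(x,\hat p)\|\le1/m$, then $\hat a\in A$. Given $(x,p)$, each point of $\hat p$ is distributed as $\hat y$. So Lemma~\ref{lem:surrogate} and Markov's inequality give $\Pr[\hat a\notin A]\le m\Gamma$. Hence, for both $y'=y$ and $y'=\hat y$,
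\begin{equation}\label{eq:bracket}
\E G^-(x,p,y')-(m+1)\Gamma\le\E\ell_{\hat a}(x,y')\le\E G^+(x,p,y')+(m+1)\Gamma.
\end{equation}

\emph{The bracket is narrow.} Fix $x$, $p$ and actions $a<b$. Let $g=\tilde\ell_a(x,\cdot)-\tilde\ell_b(x,\cdot)$ have mean $\mu$ and variance $\tau^2\le1$ under $p$. Both actions lie in $A$ with probability at most $q=\Pr[|g(\hat p)|\le2/m]$.

We have $\E|g-\mu|^3\le2\tau^2$. If $\tau>0$, the Berry--Esseen theorem therefore puts the distribution function of $\sqrt m(g(\hat p)-\mu)/\tau$ within $O(1/(\tau\sqrt m))$ of the standard Gaussian one. The event defining $q$ corresponds to an interval of length $4/(\tau\sqrt m)$. Thus $\tau q=O(m^{-1/2})$, which also holds if $\tau=0$. Moreover $|\mu|q\le2/m+\E|g(\hat p)-\mu|=O(m^{-1/2})$. It follows that $q\,\E|g(\hat y)|\le q(\tau+|\mu|)=O(m^{-1/2})$. Since $\hat y$ and $\hat p$ are conditionally independent, summing over pairs of actions gives
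\[
\E[G^+(x,p,\hat y)-G^-(x,p,\hat y)]=O(K^2/\sqrt m).
\]

Combining this with \eqref{eq:Gmatch} and \eqref{eq:bracket},
\[
|\E\ell_{\hat a}(x,y)-\E\ell_{\hat a}(x,\hat y)|=O\big(\sqrt{\gamma_J}+m\Gamma+K^2/\sqrt m\big)=O(K^2\kappa^{1/4}).
\]
Since $\E\ell_{\hat a}(x,\hat y)=\E\ell_{\hat a}(x,p)$, the first inequality follows from \eqref{eq:resample}. The regret bound follows from the two inequalities and $\ell_{\hat a}(x,\hat p)\le\ell_{c(x)}(x,\hat p)$.
\end{proof}

Theorem~\ref{thm:exactlower} shows that this bound cannot extend to all pairs $(\ell,\ell')$. That obstruction disappears when loss values have finite precision. This includes all $0/1$ losses. It also includes any class after its values are rounded down to a grid, which does not increase the pseudo-dimension.

\begin{theorem}\label{thm:full}
Suppose that $\Fs$ has pseudo-dimension at most $D\ge1$ and takes values in $\{0,1/M,\dots,1\}$. For every $p_0$, there is an algorithm using $4n$ samples whose output, with probability at least $1-\delta$, is $\epsilon$-accurate relative to $p_0$ and has $\dec_\infty\le\epsilon$, where
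\[
\epsilon=O\big(\gamma^{1/3}\sqrt{\ln(2K)}\big),\qquad\gamma=\frac{KD\ln(nM)+\ln(1/\delta)}n.
\]
\end{theorem}
\begin{proof}
Assume $\gamma\le1$. Take $J=\lceil\log_2(16nM)\rceil$ and $m=\lceil\gamma^{-2/3}\rceil$, and output $P^{(m)}$. By \eqref{eq:gammaD}, every $\gamma_j$ is $O(\gamma)$. Theorem~\ref{thm:oi} with the same $\Psi$ and $\beta=0$ gives accuracy $O(\sqrt\gamma+1/m)$.

For each element of $\Vs_J$, with first two blocks $\bar\ell,\bar\ell'$, add the centered version of
\[
G(x,p,y)=\E_{\hat p}\,\bar\ell_{\bar a}(x,y),\qquad\bar a=a_{\bar\ell'}(x,\hat p),
\]
and divide the remaining weight equally. These are tests because $\bar\ell$ has finitely many values. Thus $|\E\bar\ell_{\bar a}(x,y)-\E\bar\ell_{\bar a}(x,\hat y)|=O(\sqrt\gamma)$.

Now let $v$ correspond to arbitrary $\ell,\ell'$, let $v_J$ correspond to $\bar\ell,\bar\ell'$, and put $\hat a=a_{\ell'}(x,\hat p)$. Since $10\alpha_J<1/M$, we have $(\ell,\ell')=(\bar\ell,\bar\ell')$ exactly outside $B_{(v,v_J)}(10\alpha_J)$. By Theorem~\ref{thm:core}(b), this equality holds at $y$, at $\hat y$ and at all $m$ points of $\hat p$, except with probability $O(m\gamma)$. When it does, $\hat a=\bar a$. With \eqref{eq:resample} we obtain
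\[
\big|\E[\ell_{\hat a}(x,y)-\ell_{\hat a}(x,\hat p)]\big|=O\big(\sqrt\gamma+m\gamma+\sqrt{\ln(2K)/m}\big),
\]
which is the claimed bound.
\end{proof}

By Proposition~\ref{prop:regret}, exact best responders with these losses also have swap regret at most $2\epsilon$.

\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:softmax}
For $e,e'\in\R^K$ and $o\in[0,1]^K$,
\[
|\langle\sm_\beta(e)-\sm_\beta(e'),o\rangle|\le\beta\|e-e'\|,\qquad\langle\sm_\beta(e),e\rangle\le\min_ae_a+\ln K/\beta.
\]
\end{lemma}
\begin{proof}
With $k=\sm_\beta(e)$, the derivative of $\sm_\beta$ in direction $d$ has entries $-\beta k_a(d_a-\langle k,d\rangle)$. They sum to zero and have total absolute value at most $2\beta\|d\|$, which gives the first claim. For the second, $k$ minimizes $\langle k,e\rangle-\mathrm{Ent}(k)/\beta$ over the simplex, and the entropy lies in $[0,\ln K]$.
\end{proof}

\begin{lemma}\label{lem:entropy}
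View $\Fs$ as a class of functions on $\Xs\times\Delta(\Ys)$, and let $0<\alpha\le1$. On any set of at most $2n$ points it has an $\alpha$-cover whose size has logarithm
\begin{enumerate}
\item $O(n\bar\rho_n^2\ln^2n/\alpha^2)$, if $\alpha\ge16\bar\rho_n$;
\item $O(D\ln(n/\alpha))$, if $\Fs$ has pseudo-dimension at most $D\ge1$ on $\Zs$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows \citet{srebro}. By Jensen's inequality, the extended class has Rademacher complexity at most $\rho_n$. Let $d$ be its fat-shattering dimension with margin $\alpha/8>\rho_n$. Then $d<n$. If $d=0$, one function is a cover. Otherwise, repeating each shattered point $\lfloor n/d\rfloor$ times gives $n\rho_n\ge(\alpha/8)\sqrt{nd}/2$, so $d=O(n\rho_n^2/\alpha^2)$. By \citet{alon}, in the form of \citet[Theorem~12.8]{ab}, a $[0,1]$-valued class with this fat-shattering dimension has an $\alpha/2$-cover on $2n$ points of log-size $O(d\ln^2(n/\alpha))$. Moving its centers into the class at most doubles the radius.

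For the second part, let the points be $(x_i,p_i)$, and let $\mu$ be the average of the distributions $\delta_{x_i}\otimes p_i$. A cover in $L_1(\mu)$ at radius $\zeta=\alpha/(2n)$ is an $\alpha$-cover at every point. By \citet{haussler}, there is one of size at most $e(D+1)(2e/\zeta)^D$.
\end{proof}

\section{Deterministic Predictors}\label{app:det}

We estimate frequent contexts directly and fix the randomness on the others. \citet{noarov26} discuss this split, and give a sharper method for scalar outcomes.

\begin{theorem}
With $O(n^2)$ samples, one can output a deterministic predictor that, with probability at least $1-\delta$, satisfies (i)--(iii) of Theorem~\ref{thm:smooth} with $\epsilon=O((1+\beta)\kappa\ln n)$.
\end{theorem}
\begin{proof}
Assume $\kappa\le1/64$, so $\ln(1/\delta)\le n$. Use $\Vs$, $\Psi$ and $L$ from the proof of Theorem~\ref{thm:smooth}. It suffices to bound every $|\E h_{\psi,v}|$. Let $w_x$ be the mass of $x$ and let $q_x$ be the conditional law of $y$. Each $\psi$ is affine in $o$, with coefficients of total absolute value at most $1$. So the conditional mean of $h_{\psi,v}$ given $(x,p)$ is
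\[
d_{\psi,v}(x,p)=\psi(v(x,p),v(x,q_x))-\psi(v(x,p),v(x,p)),
\]
and $|d_{\psi,v}(x,p)|\le\sup_f|f(x,p)-f(x,q_x)|$.

Draw $16n^2$ samples, and call a context \emph{heavy} if it appears at least $n$ times. There are at most $16n$ heavy contexts. By a Chernoff bound, all other contexts have $w_x<1/n$, except with probability $ne^{-2n}\le\delta$. At a heavy $x$, predict the empirical distribution of its first $n$ outcomes. Condition on the contexts and apply symmetrization, McDiarmid's inequality and a union bound. With probability $1-\delta$, all heavy contexts then have $\sup_{\psi,v}|d_{\psi,v}|\le2\rho_n+O(\sqrt{\ln(n/\delta)/n})=O(\kappa)$.

Call the other contexts \emph{light}. Apply Theorem~\ref{thm:oi}, on fresh samples, to the class $\{v\cdot\one[x\text{ light}]:v\in\Vs\}$, whose covering numbers are no larger. Its functions $h_{\psi,v}$ vanish at heavy contexts. So with probability $1-\delta$ we obtain $P$ with
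\[
\sup_{\psi,v}\Big|\sum_{x\text{ light}}w_x\,\E_{p\sim P(x)}d_{\psi,v}(x,p)\Big|=O(L\kappa\ln n).
\]
Draw $p(x)\sim P(x)$ once for each light $x$, independently. Let $Z$ be the supremum over $\psi,v$ of the absolute change in this sum. Since $\sum_{x\text{ light}}w_x^2\le1/n$, McDiarmid's inequality gives $Z\le\E Z+O(\kappa)$ with probability $1-\delta$. Symmetrization gives
\[
\E Z\le2\,\E\sup_{\psi,v}\Big|\sum_{x\text{ light}}\sigma_xw_x\,d_{\psi,v}(x,p(x))\Big|.
\]
The right side is convex and $\ell_1$-continuous in $w$. The light masses lie in the closed convex hull of the vectors $\frac1n\one_I$ with $|I|\le n$, so it suffices to bound it for such a vector. Apply Lemma~\ref{lem:entropy} to the points $(x,p(x))$ and $(x,q_x)$ for $x\in I$, and separately to the points $(x,p_0(x))$. For $32\kappa\le\alpha\le1$, the functions $d_{\psi,v}$ then have a $4L\alpha$-cover on $I$ of log-size $O(n\kappa^2/\alpha^2)$. Dudley's entropy bound, truncated at $\alpha=32\kappa$, gives
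\[
\E Z=O\Big(L\kappa+L\int_{32\kappa}^1\frac{\kappa}{\alpha}\,d\alpha\Big)=O(L\kappa\ln n).
\]
Add the heavy and light contributions, and replace $\delta$ by $\delta/4$.
\end{proof}

\end{document}
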